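# Exact and approximate pricing under the Monge property

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices $m$ items that are in unlimited supply. Each of $n$ buyers, who have individual demands and non-negative benefits, takes an item for which benefit minus price is largest, or leaves if this difference is negative. Günlük showed that revenue can be maximized in $O(nm^2)$ time if the benefit matrix is Monge and is also non-increasing along its rows and columns.

We solve the problem in $O(nm)$ time for every Monge matrix in which no column rises and later falls. This class contains Günlük's, and computing the optimal revenue takes $\Omega(nm)$ time already for his class. Under the Monge property alone, we show that the problem is NP-hard and give a fully polynomial time approximation scheme. With random access to the matrix, the scheme runs in $O(n+m+\varepsilon^{-8}\log^8(\rho/\varepsilon))$ time, where $\rho$ is the ratio of the total demand to the smallest demand.

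## 1 Introduction

We consider a seller who offers a line of substitutable items to buyers whose benefits are known. Every item carries a single price, and the buyers choose among the items themselves. A low price that attracts one buyer may therefore draw another away from a more expensive item. The seller looks for the prices that bring in the largest revenue.

As an illustration, think of a rail operator whose tickets range from flexible to restricted, and whose customer segments are ordered by their need for flexibility. The Monge property says that segments earlier in this order are willing to pay more for each step towards flexibility. It does not say that they are willing to pay more for the trip itself. Business travelers with a good alternative may be the most eager for flexibility and also the first to leave. Our aim is to find out what can be computed when the Monge property holds but the benefits themselves are not ordered.

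To state the problem, let $I=\{1,\dots,n\}$ index the buyers and $J=\{1,\dots,m\}$ the items. Buyer $i$ has demand $D_i>0$ and benefit $B_{i,j}\ge0$ for item $j$, and $B\ne0$. We write
$$D(a,b)=\sum_{i=a}^bD_i,\qquad \rho=D(1,n)/\min_iD_i,\qquad x^+=\max\{x,0\}.$$
A price vector $P$ is non-negative. We allow some, but not all, of its entries to be $\infty$, which stands for a price that nobody can afford. The *utility* of buyer $i$ is
$$u_i=\max_{j\in J}\{B_{i,j}-P_j\}.$$
Among the maximizers, the *assigned item* $\alpha(i)$ is the one with the highest price, and then with the smallest index. Buyer $i$ is *served* if $u_i\ge0$. The *pricing problem* is to find prices that attain
$$z=\max_P\sum_{i:\,u_i\ge0}D_iP_{\alpha(i)}.$$

The general problem is APX-hard [9]. Günlük [8, Theorems 13 and 14] solves it in $O(nm^2)$ time, with or without the requirement that everyone be served, when $B$ is Monge and both the items and the buyers are ordered by benefit. We know of no later improvement for general Monge matrices. When only the items are ordered and the Monge property is not assumed, Chawla, Rezvan, Teng and Tzamos [6] prove strong NP-hardness and give an approximation scheme whose exponent depends on $\varepsilon$. Related models with a continuum of items and linear benefits are studied in [11, 13]. For one of these, van Lent, Golak and Grigoriev [11] obtain a fully polynomial scheme by rounding and dynamic programming over piecewise linear envelopes.

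Section 2 lists our assumptions and collects some tools. In Section 3 we drop the order on the items, replace the order on the buyers by the weaker condition that no column of $B$ has a peak, and solve the problem in $O(nm)$ time. Under the assumptions of [8], this running time can also be reached by keeping running maxima in Günlük's recursion, so the work lies in reaching it for the larger class. In Section 4 we assume only the Monge property. We give an approximation scheme that, for unit demands and fixed $\varepsilon$, takes $O(n+m)$ time. Section 5 shows that the $O(nm)$ bound is optimal, and that adding one buyer who is out of order makes the Monge problem NP-hard.

In running times, reading an entry of $B$, comparing two numbers and performing an arithmetic operation each take one step. Section 4.2 also uses $\lfloor\cdot\rfloor$ and $\lfloor\log_2\cdot\rfloor$ at unit cost. The algorithms rely on the stated assumptions on $B$ and do not verify them.

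## 2 Monge property and preliminary results

For buyers $c\le d$, let
$$\delta_{c,d}(j)=B_{d,j}-B_{c,j}.$$
The first three conditions below make up the *extended Monge property* of [8]. As in that paper, we call the first one the Monge property, although it is often called the inverse Monge property [4].

**Assumption 1.** For all $c<d$, $\delta_{c,d}(j)$ is non-decreasing in $j$.

**Assumption 2.** For all $i$, $B_{i,j}$ is non-increasing in $j$.

**Assumption 3.** For all $j$, $B_{i,j}$ is non-increasing in $i$.

**Assumption 4 (no peaks).** For all $j$ and all $c<i<d$, $\ B_{i,j}\le\max\{B_{c,j},B_{d,j}\}$.

Assumption 3 implies Assumption 4. The latter allows each column to fall and then rise, with its own turning point. For example, the matrix with rows $(5,0)$, $(1,1)$, $(0,5)$ satisfies Assumptions 1 and 4, but no reordering of it satisfies Assumption 2 or 3. With unit demands, its optimal solution serves only the first and the last buyer. In economics, such effects are studied under the headings of countervailing incentives and type-dependent participation constraints [10, 12].

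We use two standard algorithms. Under Assumption 1, all row maxima of $B$ can be found in $O(n+m)$ time [1]. An array of $n$ numbers can be preprocessed in $O(n)$ time so that a maximum over any interval is found in constant time [2].

### 2.1 Properties that hold for any benefit matrix

Let $V_i=\max_jB_{i,j}$. We begin with the familiar analysis of uniform prices [3, 9].

**Proposition 1** *We have $D_iV_i\le z$ for all $i$, and $\sum_iD_iV_i\le(1+\ln\rho)z$.*

**Proof.** For this proof, number the buyers so that $V_1\ge\dots\ge V_n$. Pricing every item at $V_i$ shows that $D(1,i)V_i\le z$. This gives the first claim. The second follows because $\sum_iD_i/D(1,i)\le1+\ln(D(1,n)/D_1)$. ∎

A small discount protects revenue against errors in the data. This idea is usually attributed to Nisan; see [5] for its use in item pricing. We need the following form.

**Proposition 2** *Let $0<\varepsilon<1$ and $\eta\ge0$. A buyer chooses twice from the same finite list of options. Option $k$ has price $p_k$ and utility $w_k$ the first time, and price $p'_k$ and utility $w'_k$ the second time. Let $x$ maximize $w$ and let $y$ maximize $w'$. Suppose that*
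$$p'_k\ge(1-\varepsilon)p_k\quad\text{and}\quad w'_k\le w_k+\varepsilon p_k+\eta\quad\text{for all }k,$$
*and that $w'_x\ge w_x+\varepsilon p_x-\eta$. Then $p'_y\ge(1-\varepsilon)p_x-2\eta/\varepsilon$.*

**Proof.** We have
$$w_x+\varepsilon p_x-\eta\le w'_x\le w'_y\le w_y+\varepsilon p_y+\eta\le w_x+\varepsilon p_y+\eta.$$
Thus $p_y\ge p_x-2\eta/\varepsilon$, and the claim follows from $p'_y\ge(1-\varepsilon)p_y$. ∎

When we apply this proposition, the list includes the option of buying nothing, with price and utility zero both times.

### 2.2 Properties under the Monge assumption

Under Assumption 1 it is enough to compare neighboring buyers, a principle well known from nonlinear pricing [14]. A *chain* on $S\subseteq I$ consists of a non-decreasing map $\alpha:S\to J$ and real numbers $u_i$, $i\in S$, such that
$$\delta_{c,d}(\alpha(c))\le u_d-u_c\le\delta_{c,d}(\alpha(d))\tag{1}$$
whenever $c<d$ are consecutive elements of $S$. Its *payments* are $p_i=B_{i,\alpha(i)}-u_i$, and its *value* is $\sum_{i\in S:\,u_i\ge0}D_ip_i$.

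The monotonicity part of the next statement is Proposition 3 of [8].

**Proposition 3** *Under Assumption 1, the assignment and utilities of any price vector form a chain on every $S\subseteq I$. Its value is the revenue collected from $S$.*

**Proof.** For $c<d$, the inequalities (1) say that neither buyer prefers the item of the other, so they hold. If $\alpha(c)>\alpha(d)$, Assumption 1 turns both into equations. Both items then maximize the utility of both buyers. This is impossible, because the tie-breaking rule ranks the items in the same way for everyone. The statement about the value is immediate. ∎

**Proposition 4** *Under Assumption 1, a chain on $S\neq\emptyset$ can be converted in $O(n+m)$ time into a price vector whose revenue is at least the value of the chain. This vector serves every $i\in S$ with $u_i\ge0$.*

**Proof.** Take any $c<d$ in $S$. For consecutive elements $a<b$ of $S\cap[c,d]$, we have $\alpha(c)\le\alpha(a)\le\alpha(b)\le\alpha(d)$, and hence
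$$\delta_{a,b}(\alpha(c))\le u_b-u_a\le\delta_{a,b}(\alpha(d)).$$
Summing shows that (1) holds for $c$ and $d$. In particular, buyers with the same item have the same payment. We may therefore set $P_{\alpha(i)}=p_i^+$ for $i\in S$, and set all other prices to $\infty$.

Let $i\in S$ and $u_i\ge0$. If $p_i\ge0$, then by (1) item $\alpha(i)$ maximizes the utility of $i$, so $i$ is served and pays at least $p_i$. If $p_i<0$, then item $\alpha(i)$ is free, so $i$ is served and pays at least $0>p_i$. All remaining buyers contribute non-negative revenue. ∎

## 3 A DP algorithm for benefits without peaks

Assumptions 1 and 4 are in force throughout this section. We will see that the utilities first fall and then rise along the buyers. We optimize the two parts separately and then join them, possibly across a block of unserved buyers. A maximum over an empty set is $-\infty$.

Let $L(c,j)$ be the largest value of a chain on $\{1,\dots,c\}$ with $\alpha(c)=j$, $u_c=0$ and $u$ non-increasing. Let $R(d,k)$ be the largest value of a chain on $\{d,\dots,n\}$ with $\alpha(d)=k$, $u_d=0$ and $u$ non-decreasing.

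**Proposition 5** *We have $L(1,j)=D_1B_{1,j}$ and $R(n,k)=D_nB_{n,k}$. For $c>1$ and $d<n$,*
$$L(c,j)=D_cB_{c,j}-D(1,c-1)\big(-\delta_{c-1,c}(j)\big)^++\max_{t\le j:\ \delta_{c-1,c}(t)\le0}L(c-1,t),\tag{2}$$
$$R(d,k)=D_dB_{d,k}-D(d+1,n)\,\delta_{d,d+1}(k)^++\max_{t\ge k:\ \delta_{d,d+1}(t)\ge0}R(d+1,t).\tag{3}$$

**Proof.** The initial values are clear. A chain admissible for $R(d,k)$ is specified by an item $t=\alpha(d+1)\ge k$, a number $y=u_{d+1}$ with
$$\delta_{d,d+1}(k)^+\le y\le\delta_{d,d+1}(t),$$
and a chain admissible for $R(d+1,t)$ whose utilities are all raised by $y$. By Assumption 1, such a $y$ exists exactly when $\delta_{d,d+1}(t)\ge0$. Raising the utilities costs $D(d+1,n)y$, so the smallest $y$ is best. This proves (3).

The same argument proves (2), with $t=\alpha(c-1)\le j$ and $(-\delta_{c-1,c}(j))^+\le u_{c-1}\le-\delta_{c-1,c}(t)$. ∎

To join two such chains, define for $c<d$ and $j\le k$
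$$F(c,j,d,k)=L(c,j)+R(d,k)-D(1,c)\big(-\delta_{c,d}(k)\big)^+-D(d,n)\,\delta_{c,d}(j)^+.$$

**Proposition 6** *Every finite number $L(c,j)$, $R(d,k)$ or $F(c,j,d,k)$ is the value of a chain with non-negative utilities, and is therefore at most $z$.*

**Proof.** For $L$ and $R$ the chain exists by definition. For $F$, take chains attaining $L(c,j)$ and $R(d,k)$, and raise their utilities by $x=(-\delta_{c,d}(k))^+$ and $y=\delta_{c,d}(j)^+$, respectively. The number $y-x$ is the point of the interval $[\delta_{c,d}(j),\delta_{c,d}(k)]$ closest to zero. Hence (1) holds for $c$ and $d$, and the union is a chain of value $F(c,j,d,k)$. Proposition 4 gives the bound. ∎

We now show that one of these numbers equals $z$.

**Proposition 7** *Let $P$ be optimal, with assignment $\alpha$ and utilities $u$. Either $z$ equals some $L(c,j)$ or $R(d,k)$, or there are buyers $c<d$ such that nobody strictly between them is served and, for $j=\alpha(c)\le k=\alpha(d)$,*
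$$z=F(c,j,d,k),\qquad u_c=\big(-\delta_{c,d}(k)\big)^+,\qquad u_d=\delta_{c,d}(j)^+.\tag{4}$$

**Proof.** Assumption 4, applied to column $\alpha(i)$, gives $u_i\le\max\{u_a,u_b\}$ for $a<i<b$. If $\mu$ minimizes $u$, it follows that $u$ is non-increasing up to $\mu$ and non-decreasing from $\mu$ on.

If $u_\mu<0$, the unserved buyers form an interval $\{c+1,\dots,d-1\}$ that contains $\mu$. Otherwise put $c=\mu$ and $d=\mu+1$. In both cases the served buyers are $\{1,\dots,c\}\cup\{d,\dots,n\}$, where one of the two sets may be empty.

If $c\ge1$, subtracting $u_c$ from the utilities on the first set gives a chain admissible for $L(c,\alpha(c))$. So this set yields revenue at most $L(c,\alpha(c))-D(1,c)u_c$. Similarly, if $d\le n$, the second set yields at most $R(d,\alpha(d))-D(d,n)u_d$. If one set is empty, Proposition 6 gives the first alternative.

Otherwise, (1) and $u_c,u_d\ge0$ imply $u_c\ge(-\delta_{c,d}(k))^+$ and $u_d\ge\delta_{c,d}(j)^+$. Hence
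$$z\le L(c,j)+R(d,k)-D(1,c)u_c-D(d,n)u_d\le F(c,j,d,k)\le z.$$
Equality holds throughout. Since the demands are positive, (4) follows. ∎

There are $O(n^2m^2)$ values of $F$, but we only need $O(nm)$ candidates. Let
$$\bar L(c,t)=\max_{j\le t}L(c,j),\qquad\bar R(d,t)=\max_{k\ge t}R(d,k).$$
Given $(c,j)$, let $d$ be the first buyer after $c$ with $B_{d,j}\ge B_{c,j}$, and put
$$z_1(c,j)=L(c,j)+\bar R(d,j)-D(d,n)\,\delta_{c,d}(j).$$
Given $(d,k)$, let $c$ be the last buyer before $d$ with $B_{c,k}\ge B_{d,k}$, and put
$$z_2(d,k)=\bar L(c,k)+R(d,k)+D(1,c)\,\delta_{c,d}(k).$$
These values are $-\infty$ if the required buyer does not exist. Finally, let $N(c,t)$ be the first $d>c$ with $B_{d,t}>B_{c,t}$, or $n+1$ if there is none. For $t<m$, put
$$z_3(c,t)=\bar L(c,t)+\max\{\bar R(d,t+1):\ N(c,t+1)\le d<N(c,t)\}.$$

**Proposition 8** *The optimal revenue $z$ is the largest entry of the tables $L$, $R$, $z_1$, $z_2$ and $z_3$.*

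**Proof.** By Assumption 4, once column $t$ has exceeded $B_{c,t}$ after row $c$, it stays above $B_{c,t}$. Thus, for $d>c$, we have $\delta_{c,d}(t)>0$ exactly when $d\ge N(c,t)$. The range in the definition of $z_3(c,t)$ therefore consists of the buyers $d>c$ with
$$\delta_{c,d}(t)\le0<\delta_{c,d}(t+1).\tag{5}$$

We first check that each finite candidate is a value of $F$. In $z_1$, every $k\ge j$ has $\delta_{c,d}(k)\ge\delta_{c,d}(j)\ge0$. In $z_2$, every $j\le k$ has $\delta_{c,d}(j)\le\delta_{c,d}(k)\le0$. In $z_3$, all $j\le t<k$ have $\delta_{c,d}(j)\le0<\delta_{c,d}(k)$. In each case the definition of $F$ reduces to the stated expression. By Proposition 6, no table entry exceeds $z$.

Conversely, suppose that $z$ is not an entry of $L$ or $R$, and take $P,c,d,j,k$ as in Proposition 7. There are three cases.

If $\delta_{c,d}(j)\ge0$, then $u_c=0$ by (4), so $P_j=B_{c,j}$. Each buyer $i$ strictly between $c$ and $d$ is unserved and so has $B_{i,j}<B_{c,j}$. Thus $d$ is the buyer used in $z_1(c,j)$, and $z=F(c,j,d,k)\le z_1(c,j)$.

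If $\delta_{c,d}(k)\le0$, then $u_d=0$ and $P_k=B_{d,k}$. In the same way, $c$ is the buyer used in $z_2(d,k)$, and $z\le z_2(d,k)$.

Otherwise $\delta_{c,d}(j)<0<\delta_{c,d}(k)$. Then (5) holds for some $t$ with $j\le t<k$, and $z=L(c,j)+R(d,k)\le z_3(c,t)$. ∎

This leads to the following algorithm.

**Algorithm 1**

---

**for** $c=1$ **to** $n$ **do** compute $L(c,\cdot)$ and $\bar L(c,\cdot)$ by Proposition 5

**for** $d=n$ **down to** $1$ **do** compute $R(d,\cdot)$ and $\bar R(d,\cdot)$ by Proposition 5

**for** $t=1$ **to** $m$ **do** compute $z_1(\cdot,t)$, $z_2(\cdot,t)$ and, if $t<m$, $z_3(\cdot,t)$

trace back the chain of a largest entry of $L,R,z_1,z_2,z_3$

**return** the prices that Proposition 4 gives for this chain

---

**Theorem 9** *Under Assumptions 1 and 4, and in particular under the extended Monge property, the pricing problem can be solved in $O(nm)$ time and space. The same holds if all buyers must be served.*

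**Proof.** For a fixed buyer, the maxima in (2) are prefix maxima of one array, and those in (3) are suffix maxima of one array. So, after computing the prefix sums of the demands, we obtain $L,R,\bar L,\bar R$ in $O(nm)$ time.

The buyers used in $z_1$ and $z_2$, and the indices $N(c,t)$, are nearest weakly or strictly larger entries in a column. The usual scan with a stack finds them in $O(n)$ time per column. Each $z_3(c,t)$ needs one interval maximum in the array $\bar R(\cdot,t+1)$, so these values also take $O(n)$ time per column [2]. Storing the maximizers lets us recover the chain. The resulting prices are optimal by Propositions 4, 6 and 8.

If all buyers must be served, the argument of Proposition 7 applies with $d=c+1$. It bounds the optimum by the largest of the numbers $L(n,j)$ and $F(c,j,c+1,k)$. Their chains cover $I$ and have non-negative utilities, so Proposition 4 attains this bound while serving everyone. For fixed $c$, $F(c,j,c+1,k)$ is a function of $j$ plus a function of $k$. Its maximum over $j\le k$ is therefore found in $O(m)$ time. ∎

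## 4 An approximation scheme under the Monge property alone

In this section only Assumption 1 is imposed, and served and unserved buyers may alternate many times. We first solve the problem when prices come from a given finite set. We then compress an arbitrary instance to one with few buyers, items and prices.

### 4.1 A DP algorithm for a finite set of prices

**Proposition 10** *Let $Q$ be a set of $K\ge2$ non-negative numbers. Under Assumption 1, a best price vector with entries in $Q\cup\{\infty\}$ can be found in $O(nmK\log(mK))$ time.*

**Proof.** By Proposition 3 and the construction in Proposition 4, it suffices to find a most valuable chain on $I$ with all payments in $Q$. Call $\omega=(j,p)\in J\times Q$ an *offer*. Let $r_i(\omega)=D_ip$ if $B_{i,j}\ge p$, and $r_i(\omega)=0$ otherwise. Let $G_i(\omega)$ be the largest value of such a chain on $\{1,\dots,i\}$ with $\alpha(i)=j$ and $p_i=p$. Then $G_1=r_1$.

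Fix $i<n$, and put $x(\omega)=B_{i,j}-p$ and $y(\omega)=B_{i+1,j}-p$. By (1), offer $\omega=(j,p)$ at buyer $i$ can be followed by $\omega'=(k,p')$ at buyer $i+1$ exactly when
$$j\le k,\qquad x(\omega)\ge x(\omega'),\qquad y(\omega)\le y(\omega').\tag{6}$$
So $G_{i+1}(\omega')$ is $r_{i+1}(\omega')$ plus the maximum of $G_i(\omega)$ subject to (6).

Sort the offers lexicographically by $(-x,y,j)$. We claim that (6) holds exactly when $\omega$ is not later than $\omega'$ and $y(\omega)\le y(\omega')$. Necessity is clear. For sufficiency, the last two inequalities of (6) follow at once. If one of them is strict, then $\delta_{i,i+1}(j)<\delta_{i,i+1}(k)$, and $j<k$ by Assumption 1. If neither is strict, the sorting gives $j\le k$.

Now scan the offers in sorted order. Insert each one, with its value $G_i$, into a balanced search tree that is keyed by $y$ and stores subtree maxima. One prefix query after the insertion gives the maximum needed for that offer. Each buyer thus takes $O(mK\log(mK))$ time. ∎

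**Corollary 11** *Under Assumption 1, if all benefits are integers of size at most $U$, the pricing problem can be solved in $O(nmU\log(2mU))$ time.*

**Proof.** Rounding all prices up replaces each $B_{i,j}-P_j$ by its floor. Maximizers remain maximizers and non-negative utilities remain non-negative, so revenue does not fall. We may therefore take $Q=\{0,\dots,U\}$. ∎

### 4.2 Compressing the instance

The compression rests on one observation. The difference of two rows of $B$ is monotone, and because benefits are non-negative, its range is bounded in terms of the two row maxima. It can therefore change appreciably only a few times.

Fix $0<\varepsilon\le1/2$, and let
$$V=\max_iV_i,\qquad\lambda=\lceil\log_2(\rho/\varepsilon)\rceil,\qquad h=\lceil\lambda/\varepsilon^2\rceil.$$
For $s=0,\dots,\lambda-1$, put $v_s=V/2^s$ and $\eta_s=v_s/h$. Buyer $i$ has *level* $s(i)=s$ if $v_s/2<V_i\le v_s$. Let $I'$ be the set of buyers that have a level.

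Buyers outside $I'$ have $V_i\le\varepsilon V/\rho$, and buyers in $I'$ have $\eta_{s(i)}<2V_i/h$. Since $1+\ln\rho\le\lambda$, Proposition 1 gives
$$\sum_{i\notin I'}D_iV_i\le\varepsilon V\min_iD_i\le\varepsilon z,\qquad\sum_{i\in I'}D_i\eta_{s(i)}\le\frac{2\lambda z}{h}\le2\varepsilon^2z.\tag{7}$$

We first merge buyers. Group the buyers of $I'$ according to the triple
$$\big(s(i),\ \lfloor B_{i,1}/\eta_{s(i)}\rfloor,\ \lfloor B_{i,m}/\eta_{s(i)}\rfloor\big).$$
The *representative* $\hat\imath$ of buyer $i$ is the first buyer in its group.

**Proposition 12** *There are at most $\lambda(h+1)^2$ groups, and $|B_{i,j}-B_{\hat\imath,j}|\le\eta_{s(i)}$ for all $i\in I'$ and $j\in J$.*

**Proof.** The last two entries of the triple lie in $\{0,\dots,h\}$. The inequality holds for $j=1$ and $j=m$ by construction. It holds in between because $\delta_{\hat\imath,i}$ is monotone. ∎

We next merge items. For each level $s$ that occurs, let $c_s$ and $d_s$ be the first and the last representative whose level is at least $s$, and put $g_s=\delta_{c_s,d_s}$. Cut $J$ between $j$ and $j+1$ whenever
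$$\lfloor g_s(j)/\eta_s\rfloor\ne\lfloor g_s(j+1)/\eta_s\rfloor\quad\text{for some }s.$$
Fix a representative $r$ of the largest level. In each of the resulting intervals, select an item that maximizes $B_{r,\cdot}$. Write $\hat\jmath$ for the item selected in the interval of $j$, and let $\gamma_j=B_{r,\hat\jmath}-B_{r,j}$.

The next result says that replacing $j$ by $\hat\jmath$ is worth about $\gamma_j$ to every buyer, with an error that is small on that buyer's own scale.

**Proposition 13** *At most $2h\lambda+1$ items are selected. If $i\in I'$ has level $s$, then for all $j\in J$,*
$$0\le\gamma_j\le v_s\qquad\text{and}\qquad|B_{\hat\imath,\hat\jmath}-B_{i,j}-\gamma_j|\le2\eta_s.$$

**Proof.** Rows $c_s$, $d_s$ and $r$ have all their entries in $[0,v_s]$. With the choice of $\hat\jmath$, this gives the bounds on $\gamma_j$. It also shows that the monotone function $g_s$ takes values in $[-v_s,v_s]$, so each level causes at most $2h$ cuts.

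Let $k<l$ be items of the same interval. By Assumption 1, $B_{a,l}-B_{a,k}$ is non-decreasing in the buyer $a$. As $a$ goes from $c_s$ to $d_s$, it grows by $g_s(l)-g_s(k)<\eta_s$. Both $\hat\imath$ and $r$ lie in $[c_s,d_s]$. Taking $\{k,l\}=\{j,\hat\jmath\}$ gives
$$|B_{\hat\imath,\hat\jmath}-B_{\hat\imath,j}-\gamma_j|\le\eta_s,$$
which is also true when $j=\hat\jmath$. Proposition 12 completes the proof. ∎

The *compressed instance* consists of the representatives, each with the total demand of its group, and the selected items. Its benefit matrix is a submatrix of $B$ and so satisfies Assumption 1. Its finite prices are restricted to
$$Q=\{l\eta_s:\ l=0,\dots,2h,\ \ s=0,\dots,\lambda-1\}.$$
Let $\hat P$ be a best such price vector, and let $\hat z$ be its revenue in the compressed instance.

**Proposition 14** *Price the selected items at $(1-\varepsilon)\hat P$ and all other items at $\infty$. The revenue in the original instance is then at least $(1-19\varepsilon)z$.*

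**Proof.** We first bound $\hat z$ from below. Let $P$ be optimal for the original instance. Items with $P_j>V$ are not sold and can be ignored. For every other item $j$, put
$$\tau_j=(1-\varepsilon)P_j+\gamma_j\le2V,$$
and let $p'_j$ be the smallest element of $Q$ that is at least $\tau_j$. In the compressed instance, let option $j$ be item $\hat\jmath$ at price $p'_j$. An item that appears at several prices is bought only at the lowest one, so this list amounts to an admissible price vector.

Let $i\in I'$ have level $s$. Compare its utilities $w_j=B_{i,j}-P_j$ with the utilities $w'_j=B_{\hat\imath,\hat\jmath}-p'_j$ of its representative. By Proposition 13,
$$p'_j\ge(1-\varepsilon)P_j\qquad\text{and}\qquad w'_j\le w_j+\varepsilon P_j+2\eta_s.$$
If $i$ buys item $x$ under $P$, then $P_x\le v_s$, and so $\tau_x\le2v_s$. Hence $p'_x\le\tau_x+\eta_s$, and
$$w'_x\ge w_x+\varepsilon P_x-3\eta_s.$$
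If $i$ buys nothing, the corresponding inequality is trivial. So Proposition 2 applies with $\eta=3\eta_s$. By (7), the buyers of $I'$ yield at least $(1-\varepsilon)z$ under $P$. Summing with weights $D_i$ and using (7) again, we obtain
$$\hat z\ge(1-\varepsilon)^2z-\frac6\varepsilon\cdot2\varepsilon^2z\ge(1-14\varepsilon)z.$$

To return to the original instance, compare buyer $\hat\imath$ facing $\hat P$ with buyer $i$ facing $(1-\varepsilon)\hat P$. By Proposition 12, Proposition 2 applies with $\eta=\eta_{s(i)}$. The revenue is therefore at least
$$(1-\varepsilon)\hat z-\frac2\varepsilon\cdot2\varepsilon^2z\ge(1-19\varepsilon)z.\qquad∎$$

**Algorithm 2**

---

compute the row maxima $V_i$, the levels and the groups of buyers

**for** each level that occurs **do** locate its cuts by binary search

select one item in each interval

compute $\hat P$ by Proposition 10

**return** the prices of Proposition 14

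---

**Theorem 15** *Let $B$ be non-negative and satisfy Assumption 1, and let $0<\varepsilon\le1/2$. Prices with revenue at least $(1-\varepsilon)z$ can be computed deterministically in time*
$$O\big(n+m+\varepsilon^{-8}\log^8(\rho/\varepsilon)\big).$$
*Only $O(\varepsilon^{-2}\log^2(\rho/\varepsilon))$ items receive a finite price.*

**Proof.** Run Algorithm 2 with $\varepsilon/19$ in place of $\varepsilon$. Propositions 13 and 14 give the number of items and the revenue.

The row maxima take $O(n+m)$ time [1]. The groups are formed in $O(n+\lambda h^2)$ time with a table indexed by the triples. Locating and sorting the cuts takes $O(\lambda h\log m+\lambda h\log(\lambda h))=O(m+\lambda^2h^2)$ time. The selected items are found in one pass through row $r$.

The compressed instance has $O(\lambda h^2)$ buyers, $O(\lambda h)$ items and $O(\lambda h)$ prices. Proposition 10 solves it in $O(\lambda^3h^4\log(\lambda h))$ time. This is $O(\lambda^8/\varepsilon^8)$, because $h=O(\lambda/\varepsilon^2)$ and $\log(\lambda h)=O(\lambda)$. ∎

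For rational data, $\log\rho$ and the lengths of all intermediate numbers are polynomially bounded, so this is a fully polynomial time approximation scheme in the usual sense. For unit demands we have $\rho=n$, and the time is $O(n+m)$ for every fixed $\varepsilon$.

No deterministic algorithm can avoid the term $n+m$. If it reads fewer than $\max\{n,m\}$ entries of the all-ones matrix, it misses a whole row or column. Adding a large constant to that row or column preserves Assumption 1 and makes $z$ arbitrarily large, while the returned prices stay the same.

## 5 Lower bounds

Both results of this section use the revenue formula of [8], written in terms of virtual benefits in the manner of [14, 15]. Let $\psi_{1,j}=D_1B_{1,j}$, and for $i\ge2$ let
$$\psi_{i,j}=D(1,i)B_{i,j}-D(1,i-1)B_{i-1,j}.$$
For a chain on $\{1,\dots,s\}$, define the slacks $e_i=\delta_{i-1,i}(\alpha(i))-(u_i-u_{i-1})\ge0$. Call the chain *tight* if $u_s=0$ and all slacks are zero.

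**Proposition 16** *Let Assumptions 1 and 3 hold. The buyers served by any price vector form an initial segment of $I$. A chain on $\{1,\dots,s\}$ with non-negative utilities has value*
$$\sum_{i=1}^s\psi_{i,\alpha(i)}-D(1,s)u_s-\sum_{i=2}^sD(1,i-1)e_i.\tag{8}$$
*Every non-decreasing $\alpha$ on $\{1,\dots,s\}$ belongs to a tight chain with non-negative utilities.*

**Proof.** By Assumption 3, the utilities under any price vector are non-increasing, which gives the first claim. For the second, write
$$\sum_{i=1}^sD_iu_i=D(1,s)u_s+\sum_{i=2}^sD(1,i-1)(u_{i-1}-u_i).$$
Substitute $u_{i-1}-u_i=e_i-\delta_{i-1,i}(\alpha(i))$ and subtract from $\sum_{i\le s}D_iB_{i,\alpha(i)}$. For the third, set $u_s=0$ and $u_{i-1}=u_i-\delta_{i-1,i}(\alpha(i))$. Assumption 1 gives (1), and Assumption 3 gives $u\ge0$. ∎

We first show that the running time in Theorem 9 is optimal, even in the setting of [8].

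**Theorem 17** *Let $n\ge2$. Every deterministic algorithm that computes $z$ on all instances with unit demands and the extended Monge property reads at least $(n-1)m$ entries of $B$ in the worst case.*

**Proof.** Let $B_{i,j}=(m+1-j)/i$. Then $\psi_{1,j}=m+1-j$ and $\psi_{i,j}=0$ for $i\ge2$, so $z=m$ by Proposition 16.

Suppose that some entry $(i,j)$ with $i\ge2$ is not read, and increase it by $1/n^2$. The inequalities of Assumptions 1–3 for adjacent rows and columns all have slack greater than $1/n^2$, so they continue to hold. The tight chain on $\{1,\dots,i\}$ with $\alpha(1)=1$ and $\alpha(2)=\dots=\alpha(i)=j$ now has value $m+i/n^2$. The optimum has changed, but the output of the algorithm has not. ∎

Finally, we show that Assumption 4 cannot be dropped from Theorem 9, and that Theorem 15 cannot be replaced by an exact polynomial algorithm, unless P = NP.

**Theorem 18** *The pricing problem is NP-hard even if demands are unit, Assumptions 1 and 2 hold, and Assumption 3 holds after the first buyer is deleted. This remains true if all buyers must be served.*

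**Proof.** We reduce from Subset Sum, which is NP-complete [7]. Given positive integers $a_2,\dots,a_n$ and $T$, the question is whether $\sum_{i\in X}a_i=T$ for some $X\subseteq\{2,\dots,n\}$. Put
$$q_j=\sum_{l>j}a_l,\qquad M=T+\sum_{i=2}^nq_i.$$
Take buyers $0,1,\dots,n$ and items $1,\dots,n$. Let $D_1=n$, and let all other demands be $1$. Replacing buyer 1 by $n$ identical copies gives an equivalent instance with unit demands. The benefits are
$$B_{i,j}=M+\sum_{l>j}(n+2l-2-i)\,a_l\quad(i\ge1),\qquad B_{0,j}=B_{1,j}-M.$$
All coefficients in the sum are positive, so the rows are non-negative and strictly decreasing. Also, $\delta_{0,1}(j)=M$ and $\delta_{i-1,i}(j)=-q_j$ for $i\ge2$. The stated assumptions therefore hold.

Consider buyers $1,\dots,n$ on their own. Here $\psi_{1,j}=nB_{1,j}$ is maximized only at $j=1$. For $i\ge2$,
$$\psi_{i,j}=B_{i,j}-(n+i-2)q_j=M+2\sum_{l>j}(l-i)\,a_l.$$
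Since $\psi_{i,j-1}-\psi_{i,j}=2(j-i)a_j$, the maximizers are exactly $j=i-1$ and $j=i$. Moreover, $\psi_{i,i}\ge M>0$.

Let $Z=\sum_{i=1}^n\psi_{i,i}$. By (8), these buyers yield revenue at most $Z$ under any prices. Equality holds exactly when all of them are served, their chain is tight, $\alpha(1)=1$, and $\alpha(i)\in\{i-1,i\}$ for $i\ge2$. For such a chain, with $X=\{i\ge2:\alpha(i)=i-1\}$,
$$u_1=\sum_{i=2}^nq_{\alpha(i)}=M-T+\sum_{i\in X}a_i.\tag{9}$$

Buyer 0 pays at most $B_{0,1}$, with equality only if he buys item 1 at price $B_{0,1}$. Suppose that some prices earn at least $Z+B_{0,1}$. Then both bounds are attained. Thus $u_1=B_{1,1}-B_{0,1}=M$, and (9) gives $\sum_{i\in X}a_i=T$.

Conversely, let $X$ have sum $T$. Put $\alpha(i)=i-1$ for $i\in X$ and $\alpha(i)=i$ for the other $i\ge1$. This map is non-decreasing. Its tight chain has value $Z$, and $u_1=M$ by (9). Extend the chain by $\alpha(0)=1$ and $u_0=0$. This satisfies (1) because $\delta_{0,1}(1)=M$. By Proposition 4, there are prices that serve everyone and earn at least $Z+B_{0,1}$.

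So in either version of the problem, revenue $Z+B_{0,1}$ can be reached exactly when the Subset Sum instance has a solution. ∎
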